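\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}

\title[A Renewal Proof for Importance Sampling of Matchings]{A Short Renewal Proof of the Central Limit Theorem for Sequential Importance Sampling of Perfect Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A theorem of Tsao states that the logarithm of the sequential importance sampling weight of a uniform perfect matching of a type-$(s,t)$ graph is asymptotically normal, with asymptotically linear mean and variance. This paper gives a short, elementary proof for all $s,t\ge 1$. A sorting argument shows that a uniform matching is a string of independent blocks with exponential tails, conditioned on its total length. The mean, the variance and the normal limit then follow from one identity for the moment generating function.
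\end{abstract}

\maketitle

\section{Introduction}

\noindent Sequential importance sampling counts the perfect matchings of a graph by building random matchings one edge at a time and averaging the reciprocals of their probabilities. Its cost depends on the density $\rho$ of the uniform distribution with respect to the sampling distribution. By a theorem of Chatterjee and Diaconis~\cite{cd}, when $\log\rho$ concentrates near a value $L$ under the uniform distribution, about $e^L$ samples are required.

Tsao~\cite{tsao} gave a central limit theorem for $\log\rho$ on bipartite graphs with a banded adjacency matrix. The purpose of this paper is to prove that theorem more simply. Beyond calculus and basic probability, the only result quoted in the proof is the continuity theorem for moment generating functions. The rest of this section fixes the notation.

\subsection{Bipartite matchings and restricted permutations}
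Fix integers $s,t\ge1$ and write $[n]=\{1,\dots,n\}$. The \emph{type-$(s,t)$ graph} $G$ has vertex classes $[n]$ and $\{1',\dots,n'\}$, with $i$ joined to $j'$ when $-s\le j-i\le t$. Its set $\mathcal{M}(G)$ of perfect matchings will be identified with
\[
\F_n=\{\pi\in S_n:\ i-s\le\pi(i)\le i+t\ \text{ for all } i\}.
\]
For $\pi\in\F_n$, call $|\pi|=n$ the \emph{length} of $\pi$, and call $\pi(i)$ the \emph{value} at \emph{position} $i$. The set $\F_0$ consists of the empty permutation.

\subsection{Importance sampling}
The sampler studied in~\cite{tsao} works from the top down.

\begin{algorithm}\label{alg}
For $i=1,\dots,n$ in turn, let $J_i$ be the set of values $j$ such that $\pi(1),\dots,\pi(i-1),j$ can be extended to an element of $\F_n$, and choose $\pi(i)$ uniformly from $J_i$.
\end{algorithm}

The output is $\pi$ with probability $\mu(\pi)=\prod_i|J_i|^{-1}$. Throughout, $\nu$ is the uniform distribution on $\F_n$, the random permutation $Y$ has distribution $\nu$, and $\rho=d\nu/d\mu$. Thus
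\begin{equation}\label{eq:rho}
\log\rho(Y)+\log|\mathcal{M}(G)|=-\log\mu(Y).
\end{equation}

\section{Related Work}

\noindent Permutations with restricted positions arise in tests of independence for truncated data; see Diaconis, Graham and Holmes~\cite{dgh}. For $t=1$ and for $s=t=2$, Chung, Diaconis and Graham~\cite{cdg} found the asymptotic mean and variance of $\log\rho(Y)$. Diaconis and Kolesnik~\cite{dk} proved central limit theorems for Fibonacci-type and distance-$2$ matchings, mainly through distributional recurrences. They also used renewal theory for a greedy sampler with $s=t=1$, and this is the closest precedent for the present approach. Analytic methods are applied to the Fibonacci-type families in~\cite[Section 5.3.3]{mel} and~\cite{mr}.

General $(s,t)$ is treated by Tsao~\cite{tsao}, who encodes a matching as a time-inhomogeneous Markov chain on $\binom{s+t}{t}$ states and applies a central limit theorem of Peligrad. That argument uses Perron--Frobenius estimates for ratios of permanents, a bound on maximal correlations, separate upper and lower bounds on the variance, and generating functions for the constants. Another natural route is to combine a transfer matrix with the quasi-power method of Bender and Hwang (see~\cite{ben} and~\cite[Chapter IX]{fs}). It would require the same state space, a proof of primitivity, perturbation of the leading eigenvalue, and an argument that the limiting variance is nonzero. The proof below uses no state space, spectral theory or complex analysis, and it exhibits the limiting variance as a sum of squares.

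Several of its ingredients are classical. Restricted permutations are factored into indecomposable blocks in~\cite[Section 4.7]{sta}, and such blocks serve as regeneration cycles for other random permutations in~\cite{bb,pt}. The weights placed on blocks here are the Boltzmann weights of~\cite{dfls}. In the language of~\cite[Section V.2]{fs}, Lemma~\ref{lem:r} says that the factorization is \emph{supercritical}, a property known to lead to Gaussian limits. Supercriticality can be deduced from rationality of the generating function~\cite[Example 16]{mt}; here it comes directly from the sorting argument of Lemma~\ref{lem:sort}, which is what makes the state space unnecessary. The remaining tools are exponential tilting and the argument of Erd\H{o}s, Feller and Pollard~\cite{efp} for the renewal theorem.

\section{Results}

\noindent As observed in~\cite[Proposition 3.1]{tsao}, the sampling probability is governed by the statistic
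\[
\theta(\pi)=|\{i:\pi(i)=i-s\}|.
\]

\begin{proposition}\label{prop:mu}
For every $\pi\in\F_n$,
\[
\bigl|-\log\mu(\pi)-(n-\theta(\pi))\log(t+1)\bigr|\le t\log(t+1).
\]
\end{proposition}

The main result is~\cite[Theorem 3.2]{tsao}, with the error in the mean reduced from $o(n)$ to $o(\sqrt n)$.

\begin{theorem}\label{thm:main}
For all $s,t\ge1$ there are constants $c_1,c_2>0$ such that, as $n\to\infty$,
\begin{align}
\E_\nu\log\rho(Y)+\log|\mathcal{M}(G)|&=c_1n+o(\sqrt n),\label{eq:mean}\\
\Var_\nu\log\rho(Y)&=c_2n+o(n),\label{eq:var}
\end{align}
and
\begin{equation}\label{eq:clt}
\frac{\log\rho(Y)-\E_\nu\log\rho(Y)}{\sqrt{\Var_\nu\log\rho(Y)}}\overset{d}{\longrightarrow}N(0,1).
\end{equation}
\end{theorem}

Section~\ref{sec:renewal} finds the limiting moment generating function of $\theta(Y)$ after centering and scaling. Section~\ref{sec:moments} deduces the theorem, with formulas for $c_1$ and $c_2$, and Section~\ref{sec:future} discusses extensions. Section~\ref{sec:appendix} contains the short proofs of Proposition~\ref{prop:mu} and of the renewal lemma.

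\section{Restricted permutations as renewal processes}\label{sec:renewal}

\subsection{Type-$(s,t)$ blocks}
Say that $\pi\in\F_n$ has a \emph{cut} at $k$, where $0<k<n$, if $\pi([k])=[k]$. A \emph{block} is an element of some $\F_n$, $n\ge1$, with no cut. Splitting a permutation at all its cuts, and shifting each piece to start at $1$, preserves every displacement $\pi(i)-i$. Hence $\F_n$ is in bijection with the sequences of blocks of total length $n$, and $\theta(\pi)$ is the sum of $\theta$ over the blocks of $\pi$.

Let $a_n=|\F_n|$, let $b_n$ be the number of blocks of length $n$, and put $d=s+t$. The combinatorial heart of the proof is that long blocks are exponentially rare.

\begin{lemma}\label{lem:sort}
For all $n\ge1$, $\ b_n\le(1-1/d!)^{\lfloor n/d\rfloor}\,a_n$.
\end{lemma}

\begin{proof}
Call a set of $d$ consecutive positions a \emph{window}. Two facts hold for every $\pi\in\F_n$.

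\smallskip
(a) \emph{Sorting the values in a window into increasing order keeps $\pi$ in $\F_n$.} If $i<j$ and $\pi(i)>\pi(j)$, then
\[
i-s<j-s\le\pi(j)<\pi(i)\le i+t<j+t,
\]
so these two values may be exchanged. A sequence of such exchanges sorts the window.

\smallskip
(b) \emph{If $\pi$ is increasing on a window, then $\pi$ has a cut.} Write the window as $\{k-t+1,\dots,k+s\}$. The $k-t$ positions before it have values at most $k$, and all positions after it have values greater than $k$. So exactly $t$ values in the window are at most $k$. As $\pi$ is increasing there, they occupy positions $k-t+1,\dots,k$, and $\pi([k])=[k]$.

\smallskip
Now fix $\lfloor n/d\rfloor$ disjoint windows. Condition on the \emph{set} of values that $Y$ takes in each window, and on its values at all other positions. Each constraint defining $\F_n$ involves only one position, so the arrangements within the windows are conditionally independent, and each is uniform on at most $d!$ possibilities. By (a), the increasing arrangement is always one of these. By (b), $Y$ is a block only if no window is increasing. Therefore $b_n/a_n\le(1-1/d!)^{\lfloor n/d\rfloor}$.
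\end{proof}

\begin{lemma}\label{lem:r}
There are $r,\epsilon>0$ such that $\sum_k b_kr^k=1$ and $\sum_k b_kr^ke^{3\epsilon k}<\infty$.
\end{lemma}

\begin{proof}
Let $A(z)=\sum_{n\ge0}a_nz^n$ and $B(z)=\sum_{k\ge1}b_kz^k$. Since $1\le a_n\le(d+1)^n$, the radius of convergence of $A$ is positive and finite. By Lemma~\ref{lem:sort}, that of $B$ is strictly larger. For $z$ strictly between the two, the block decomposition gives $\sum_{j\ge0}B(z)^j=A(z)=\infty$, so $B(z)\ge1$. As $B(0)=0$, some $r\in(0,z]$ has $B(r)=1$. This $r$ is smaller than the radius of convergence of $B$, which gives $\epsilon$.
\end{proof}

Thus $\beta\mapsto r^{|\beta|}$ is a probability distribution on blocks, with exponential tails. With all sums taken over blocks, define
\begin{equation}\label{eq:constants}
m=\sum_\beta|\beta|\,r^{|\beta|},\qquad
\alpha=\frac1m\sum_\beta\theta(\beta)\,r^{|\beta|},\qquad
\eta(\pi)=\theta(\pi)-\alpha|\pi|,\qquad
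v=\frac1m\sum_\beta\eta(\beta)^2\,r^{|\beta|}.
\end{equation}
Then
\begin{equation}\label{eq:positive}
0<\alpha<1\qquad\text{and}\qquad v>0.
\end{equation}
Indeed, $\theta(\beta)<|\beta|$ for every block, since position $1$ is never counted, so $\alpha<1$. The block with values $2,3,\dots,s+1,1$ has $\theta=1$, so $\alpha>0$. The block of length one has $\eta=-\alpha\ne0$, so $v>0$.

\subsection{Central limit theorem}
The renewal theorem will be needed in a form that lets the step distribution vary.

\begin{lemma}\label{lem:renewal}
For $x$ in a neighborhood of $0$, let $(p_k(x))_{k\ge1}$ be a probability distribution. Suppose that each $p_k$ is continuous at $0$, that $p_1(0)>0$, and that $\sum_kk\sup_xp_k(x)<\infty$. Let $u_n(x)$ be the probability that a random walk from $0$ with step distribution $(p_k(x))$ visits $n$. Then
\[
u_n(x)\longrightarrow\Bigl(\sum_kkp_k(0)\Bigr)^{-1}\qquad\text{as }(n,x)\to(\infty,0),
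\]
where the value $x=0$ is allowed.
\end{lemma}

\begin{proposition}\label{prop:mgf}
For every real $\xi$, $\ \E_\nu\exp\bigl(\xi\,\eta(Y)/\sqrt n\bigr)\to e^{v\xi^2/2}$ as $n\to\infty$.
\end{proposition}

\begin{proof}
For real $x,y$ with $|x|,|y|<\epsilon$, put
\[
\Phi(x,y)=\sum_\beta r^{|\beta|}e^{x\eta(\beta)-y|\beta|}.
\]
Since $|\eta(\beta)|\le|\beta|$, Lemma~\ref{lem:r} allows this series to be differentiated term by term any number of times. At the origin, \eqref{eq:constants} gives
\[
\Phi=1,\qquad\Phi_x=0,\qquad\Phi_y=-m,\qquad\Phi_{xx}=mv.
\]
By the implicit function theorem there is a smooth function $\psi$, defined near $0$, with $\psi(0)=0$ and $\Phi(x,\psi(x))=1$. Differentiating this equation twice gives $\psi'(0)=0$ and $\psi''(0)=v$, so
\begin{equation}\label{eq:psi}
n\,\psi(\xi/\sqrt n)\longrightarrow v\xi^2/2.
\end{equation}

For small $x$, the weights $r^{|\beta|}e^{x\eta(\beta)-\psi(x)|\beta|}$ sum to one. Draw a sequence of independent blocks from this distribution, and let $u_n(x)$ be the probability that some initial segment has total length $n$. The possible such segments are the block decompositions of the elements of $\F_n$, and at most one of them occurs. Both length and $\eta$ add over blocks, so
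\begin{equation}\label{eq:u}
u_n(x)=r^ne^{-n\psi(x)}\sum_{\pi\in\F_n}e^{x\eta(\pi)}.
\end{equation}
Dividing by the same equation at $x=0$ yields the key identity
\begin{equation}\label{eq:key}
\E_\nu\,e^{x\eta(Y)}=e^{n\psi(x)}\,\frac{u_n(x)}{u_n(0)}.
\end{equation}
The probability $p_k(x)$ that a block has length $k$ is continuous in $x$ and at most $b_kr^ke^{2\epsilon k}$, and $p_1(0)=r>0$. Hence Lemma~\ref{lem:renewal} applies, and both $u_n(\xi/\sqrt n)$ and $u_n(0)$ tend to $1/m$. Setting $x=\xi/\sqrt n$ in~\eqref{eq:key} and using~\eqref{eq:psi} finishes the proof.
\end{proof}

\section{Analysis of Moments}\label{sec:moments}

\noindent Convergence of moment generating functions carries the moments with it, so the mean and variance need no further estimates.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\begin{equation}\label{eq:c}
c_1=(1-\alpha)\log(t+1),\qquad c_2=v\log^2(t+1),\qquad Z_n=\frac{-\log\mu(Y)-c_1n}{\sqrt n}.
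\end{equation}
Both constants are positive by~\eqref{eq:positive}. By Proposition~\ref{prop:mu}, $Z_n$ differs from $-\log(t+1)\,\eta(Y)/\sqrt n$ by at most $t\log(t+1)/\sqrt n$. Proposition~\ref{prop:mgf} therefore gives
\[
\E_\nu\,e^{\xi Z_n}\longrightarrow e^{c_2\xi^2/2}\qquad\text{for every real }\xi.
\]
The continuity theorem~\cite{cur} states that if $\E e^{\xi Z_n}\to\E e^{\xi Z}<\infty$ for all real $\xi$, then $Z_n\to Z$ in distribution. So $Z_n\to N(0,c_2)$ in distribution. Moreover, $z^4\le12(e^z+e^{-z})$ shows that $\E_\nu Z_n^4$ is bounded. Thus $Z_n$ and $Z_n^2$ are uniformly integrable, and
\[
\E_\nu Z_n\to0,\qquad\Var_\nu Z_n\to c_2.
\]
In view of~\eqref{eq:rho}, these two limits are~\eqref{eq:mean} and~\eqref{eq:var}. The left side of~\eqref{eq:clt} equals $(Z_n-\E_\nu Z_n)/\sqrt{\Var_\nu Z_n}$, so~\eqref{eq:clt} follows as well.
\end{proof}

Taking $x=0$ in~\eqref{eq:u} also shows that $|\mathcal{M}(G)|\sim r^{-n}/m$. The exponent in the sample size criterion of~\cite{cd} is therefore
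\[
\E_\nu\log\rho(Y)=(c_1+\log r)\,n+o(\sqrt n).
\]

\begin{example}[$t=1$]
If $\pi(k)=1$, then the constraint $\pi(i)\le i+1$ forces $\pi$ to begin $2,3,\dots,k,1$. So there is one block of each length $k\le s+1$, there are no others, and only the longest contributes to $\theta$. Hence $r+r^2+\dots+r^{s+1}=1$ and $\alpha=r^{s+1}/m$. For $s=2$,
\[
r\approx0.54369,\qquad\alpha\approx0.09939,\qquad v\approx0.05950,\qquad c_1+\log r\approx0.01488.
\]
The last three values agree with Tables 3 and 4 of~\cite{tsao}.
\end{example}

\section{Conclusions and future work}\label{sec:future}

\noindent Proposition~\ref{prop:mgf} uses only two properties of $\theta$: it adds over blocks, and it lies between $0$ and the length. After rescaling by a constant, the same proof applies to the number of cycles, fixed points or inversions of a uniform type-$(s,t)$ permutation. By~\eqref{eq:constants}, the limiting variance vanishes only for a statistic proportional to the length.

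The constants in~\eqref{eq:c} are given for every $(s,t)$ by geometrically convergent series, but evaluating them efficiently for wide bands is a separate problem. It would also be interesting to know whether blocks can be used in a similar way for the random order sampler of~\cite{dk} on general type-$(s,t)$ graphs.

\section{Appendix}\label{sec:appendix}

\subsection{Proof of Proposition~\ref{prop:mu}}
Consider step $i$ of a run of Algorithm~\ref{alg} that produces $\pi$. Every value below $i-s$ has been used, because no remaining position can take it. If $i-s$ is an unused value in $[n]$, then $i$ is the last position that can take it, so $\pi(i)=i-s$ and $|J_i|=1$.

Otherwise all unused values exceed $i-s$, and in particular $\pi(i)\ne i-s$. The $i-1$ used values are all less than $i+t$, so exactly $\min(t+1,n-i+1)$ unused values are at most $i+t$. Each of these lies in $J_i$. To see this, place it at position $i$ and let $w_1<\dots<w_{n-i}$ be the values that remain. From $w_1>i-s$ and $w_{n-i}\le n$ it follows that $i+k-s\le w_k\le i+k$, so placing $w_k$ at position $i+k$ completes the matching. Consequently,
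\[
-\log\mu(\pi)=\sum_{i:\ \pi(i)\ne i-s}\log\min(t+1,\,n-i+1).
\]
This sum has $n-\theta(\pi)$ terms. All lie in $[0,\log(t+1)]$, and all but at most $t$ equal $\log(t+1)$. \qed

\subsection{Proof of Lemma~\ref{lem:renewal}}
This is the argument of~\cite{efp} with the parameter $x$ carried along. Set $u_n=0$ for $n<0$. Splitting according to the first step of the walk, and then according to the step by which it leaves $[0,n]$, gives for $n\ge1$
\begin{equation}\label{eq:renewal}
u_n(x)=\sum_{k\ge1}p_k(x)\,u_{n-k}(x),\qquad
1=\sum_{k\ge1}p_k(x)\sum_{j=0}^{k-1}u_{n-j}(x).
\end{equation}
Let $U\in[0,1]$ be the upper limit of $u_n(x)$ as $(n,x)\to(\infty,0)$, and choose $(n_i,x_i)\to(\infty,0)$ with $u_{n_i}(x_i)\to U$. The reverse Fatou lemma, with dominating sequence $\sup_xp_k(x)$, gives
\[
\limsup_{i\to\infty}\sum_{k\ge2}p_k(x_i)\,u_{n_i-k}(x_i)\le(1-p_1(0))\,U.
\]
By the first identity in~\eqref{eq:renewal}, $\liminf_ip_1(x_i)\,u_{n_i-1}(x_i)\ge p_1(0)\,U$. Since $p_1(0)>0$ and $U$ is the upper limit, this forces $u_{n_i-1}(x_i)\to U$. Repeating the argument shows that $u_{n_i-j}(x_i)\to U$ for every fixed $j$. Dominated convergence in the second identity now gives
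\[
1=U\sum_kkp_k(0).
\]
The same reasoning, with the inequalities reversed and the ordinary Fatou lemma, shows that the lower limit satisfies this equation too. \qed

\end{document}
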